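# A short proof of strong convergence to a common solution of monotone inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi, Takahashi and Toyoda introduced an anchored iteration in Hilbert space for finding a fixed point of a nonexpansive mapping that is also a zero of the sum of an inverse strongly monotone mapping and a maximal monotone mapping. Wang proved that it converges strongly if a solution exists, the anchor weights tend to zero and are not summable, and the step sizes and relaxation parameters stay in compact subsets of their admissible open intervals. We give a short, self-contained proof of Wang's theorem. It needs no preliminary bound on the iterates, no case distinction and no auxiliary lemma on real sequences.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Monotone inclusion, nonexpansive mapping, Halpern iteration, forward–backward splitting, strong convergence.

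## 1. Introduction

Variational inequalities and many convex minimization problems can be written as an inclusion $0\in(A+B)x$ with $A$ and $B$ monotone. Further constraints can often be expressed by an equation $Sx=x$. Imposing both requirements leads to the problem of finding a point of

$$\Omega:=\mathrm{Fix}(S)\cap(A+B)^{-1}(0). \tag{1.1}$$

Here $C$ is a nonempty closed convex subset of a real Hilbert space $H$, the mapping $A:C\to H$ is $\kappa$-inverse strongly monotone, $B:H\rightrightarrows H$ is maximal monotone with domain contained in $C$, and $S:C\to C$ is nonexpansive.

For this problem Takahashi, Takahashi and Toyoda [9] studied the iteration

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big[\alpha_nu+(1-\alpha_n)J_{r_n}(x_n-r_nAx_n)\big], \tag{1.2}$$

where $x_0\in C$, $u$ is a fixed anchor, $J_r=(I+rB)^{-1}$ and $\alpha_n,\beta_n\in[0,1]$. For $\Omega\neq\emptyset$ they obtained strong convergence under the conditions

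(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<a\le r_n\le b<2\kappa$ and $0<c\le\beta_n\le d<1$;

(iii) $r_{n+1}-r_n\to0$.

Wang [11, Theorem 3.1] showed that (iii) is superfluous. His proof first bounds the iterates and then distinguishes two cases, according to whether their distance to $P_\Omega u$ eventually decreases. One case is settled by Xu's lemma [13] and the other by Maingé's lemma [7].

Maingé's lemma also underlies the general theorem of Aoyama, Kimura and Kohsaka [2], on which Aoyama [1] bases short proofs of related results. Saejung and Yotkaew [8] and He and Yang [6] moved the case distinction into lemmas on real sequences. For Halpern iterations in $\mathbb R^n$, Barros, Guigues, Behling and Santos [3] use another sequence lemma, whose proof treats the lower and upper limits separately.

Closest to our argument is a known device that avoids the two cases. One divides the residual terms by $\alpha_n$, absorbs them into the error term of Xu's lemma, and examines a subsequence along which that term tends to its upper limit. We recall this device from work on proximal point and split feasibility algorithms, such as [12], and have not traced its first use. It still relies on boundedness of the iterates and on the variational inequality for $P_\Omega u$.

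The purpose of this note is to prove Wang's theorem, under (i) and (ii) alone, with less machinery. The usual proofs estimate the anchoring step by the subdifferential inequality. We expand it exactly, and so retain a negative multiple of the squared distance to the anchor. Because of this term, any subsequence along which the desired contraction estimate fails is automatically bounded, and its weak cluster points are solutions closer to $u$ than $P_\Omega u$. Hence there is no such subsequence. The facts needed about $A$ and $B$ all follow from one inequality, which replaces both the calculus of averaged mappings and the comparison of step sizes in [11].

## 2. Preliminaries and notation

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_Ku$ for the point of $K$ nearest to $u$. The hypotheses on $A$ and $S$ mean that $\kappa>0$ and, for $x,y\in C$,

$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2,\qquad\|Sx-Sy\|\le\|x-y\|.$$

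If $u\notin C$, the argument of $S$ in (1.2) may lie outside $C$. We therefore extend $S$ to the nonexpansive mapping $SP_C:H\to C$, still denoted by $S$. This changes neither $\mathrm{Fix}(S)$ nor any iterate that was already defined, and it allows every $u\in H$.

Since $B$ is maximal monotone, $J_r$ is a single-valued mapping of $H$ into $C$ for each $r>0$. Put $T_r=J_r(I-rA):C\to C$. By the definition of $J_r$,

$$v=T_rx\iff\frac{x-v}{r}-Ax\in Bv. \tag{2.1}$$

In particular, $\mathrm{Fix}(T_r)=(A+B)^{-1}(0)$. We also use the identity

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}$$

For $r=s$, the next lemma is the known cocoercivity of the forward–backward residual (see, for example, [10, Section 4.3]). The same computation works for two different step sizes.

**Lemma 2.1.** *Let $x,w\in C$ and $r,s>0$, and put $p=x-T_rx$ and $q=w-T_sw$. Then*

$$\Big\langle\frac pr-\frac qs,\;T_rx-T_sw\Big\rangle\ge-\frac{\|p-q\|^2}{4\kappa}. \tag{2.3}$$

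*Proof.* Let $g=Ax-Aw$. By (2.1) and the monotonicity of $B$, the left side is at least

$$\langle g,T_rx-T_sw\rangle=\langle g,x-w\rangle-\langle g,p-q\rangle\ge\kappa\|g\|^2-\|g\|\,\|p-q\|\ge-\frac{\|p-q\|^2}{4\kappa}.\qquad\square$$

**Lemma 2.2.** (a) *If $x\in C$, $z\in(A+B)^{-1}(0)$ and $r>0$, then*

$$\|T_rx-z\|^2\le\|x-z\|^2-\Big(1-\frac r{2\kappa}\Big)\|x-T_rx\|^2.$$

(b) *Let $x_n\in C$, $r_n>0$ and $p_n=x_n-T_{r_n}x_n$. If $x_n\rightharpoonup w$, $p_n\to0$ and $p_n/r_n\to0$, then $w\in(A+B)^{-1}(0)$.*

*Proof.* (a) Taking $w=z$ in (2.3), so that $q=0$, gives $2\langle p,T_rx-z\rangle\ge-\frac r{2\kappa}\|p\|^2$. Insert this into $\|x-z\|^2=\|T_rx-z\|^2+2\langle p,T_rx-z\rangle+\|p\|^2$.

(b) As $C$ is weakly closed, $w\in C$. Apply (2.3) with $x=x_n$, $r=r_n$ and $s=\kappa$. The first argument of the inner product tends strongly to $-q/\kappa$, and the second tends weakly to $q$. In the limit, $-\|q\|^2/\kappa\ge-\|q\|^2/(4\kappa)$, so $q=0$. □

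The last lemma is Browder's demiclosedness principle (see [5]). We include its proof for completeness.

**Lemma 2.3.** *If $y_n\rightharpoonup w$ and $y_n-Sy_n\to0$, then $Sw=w$.*

*Proof.* The vectors $g_n=(Sy_n-Sw)-(y_n-w)$ converge strongly to $w-Sw$. Squaring $\|(y_n-w)+g_n\|\le\|y_n-w\|$ gives $\|g_n\|^2\le-2\langle g_n,y_n-w\rangle\to0$. □

## 3. Strong convergence

Let $C$, $A$, $B$ and $S$ be as in (1.1). Algorithm (1.2) can be written as

$$v_n=T_{r_n}x_n,\qquad y_n=\alpha_nu+(1-\alpha_n)v_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n. \tag{3.1}$$

**Theorem 3.1** (Wang [11]). *Suppose that $\Omega\ne\emptyset$ and that*

(i) *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$0<a\le r_n\le b<2\kappa$ and $0<c\le\beta_n\le d<1$.*

*Then, for all $u\in H$ and $x_0\in C$, the sequence $(x_n)$ defined by (3.1) converges strongly to $P_\Omega u$.*

*Proof.* By Lemmas 2.2(b) and 2.3, $\Omega$ is weakly sequentially closed, so it contains a point $z$ nearest to $u$. We prove that $x_n\to z$, which also shows that $z$ is unique. Put

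$$\rho=\|u-z\|,\qquad s_n=\|x_n-z\|^2,\qquad\gamma_n=\alpha_n(1-\beta_n),\qquad\theta_n=1-\frac{r_n}{2\kappa}.$$

Apply (2.2) to $x_{n+1}-z$ and to $y_n-z$. Using $\|Sy_n-z\|\le\|y_n-z\|$ for the first and Lemma 2.2(a) for the second, we get

$$\begin{aligned}
s_{n+1}&\le\beta_ns_n+(1-\beta_n)\big(\|y_n-z\|^2-\beta_n\|x_n-Sy_n\|^2\big),\\
\|y_n-z\|^2&\le\alpha_n\rho^2+(1-\alpha_n)\big(s_n-\theta_n\|x_n-v_n\|^2-\alpha_n\|u-v_n\|^2\big).
\end{aligned}$$

Hence

$$s_{n+1}\le(1-\gamma_n)s_n+(1-\beta_n)(\alpha_n\rho^2-E_n), \tag{3.2}$$

where

$$E_n=\alpha_n(1-\alpha_n)\|u-v_n\|^2+(1-\alpha_n)\theta_n\|x_n-v_n\|^2+\beta_n\|x_n-Sy_n\|^2.$$

Fix $\varepsilon>0$. We claim that

$$E_n\ge\alpha_n(\rho^2-\varepsilon)\quad\text{for all large }n. \tag{3.3}$$

Suppose instead that $E_n<\alpha_n(\rho^2-\varepsilon)$ along a subsequence, and consider only these indices. Each of the three nonnegative terms of $E_n$ obeys the same strict bound, and so $\alpha_n>0$. Since $\alpha_n\to0$, while $\theta_n$ and $\beta_n$ are bounded away from zero, we obtain

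$$(1-\alpha_n)\|u-v_n\|^2<\rho^2-\varepsilon,\qquad x_n-v_n\to0,\qquad x_n-Sy_n\to0. \tag{3.4}$$

Thus $(v_n)$ is bounded, and $y_n-v_n=\alpha_n(u-v_n)\to0$. Along a further subsequence, $v_n$, $x_n$ and $y_n$ have a common weak limit $w$, and $y_n-Sy_n\to0$. As $r_n\ge a$, Lemmas 2.2(b) and 2.3 give $w\in\Omega$. But (3.4) and the weak lower semicontinuity of the norm give $\|u-w\|^2\le\rho^2-\varepsilon$, contrary to the choice of $z$. This proves (3.3).

By (3.2) and (3.3), there is an $N$ such that $s_{n+1}-\varepsilon\le(1-\gamma_n)(s_n-\varepsilon)$ for $n\ge N$. Therefore

$$s_{n+1}\le\varepsilon+(s_N-\varepsilon)\prod_{k=N}^n(1-\gamma_k)\qquad(n\ge N).$$

The product tends to zero because $\sum_k\gamma_k\ge(1-d)\sum_k\alpha_k=\infty$. So $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to z$. □

**Remark 3.2.** The proof of (3.3) does not use the formula for $x_{n+1}$, so (3.3) holds for an arbitrary sequence $(x_n)$ in $C$. For small $\alpha_n>0$, the quotient $E_n/\alpha_n$ is essentially the squared distance to $u$ plus a penalty, with weight $1/\alpha_n$, for violating the constraints that define $\Omega$. The proof of (3.3) is thus the classical argument that penalized values are asymptotically no smaller than the constrained minimum (compare [4]).

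**Remark 3.3.** The same proof works if $\Omega\neq\emptyset$ and (i) and (ii) are replaced by the weaker conditions $\alpha_n\in[0,1]$, $\beta_n\in(0,1]$, $r_n\in(0,2\kappa)$ and

$$\sum_n\alpha_n(1-\beta_n)=\infty,\qquad\frac{\alpha_n}{\beta_n}\to0,\qquad\frac{\alpha_n}{r_n^2(2\kappa-r_n)}\to0.$$

Indeed, these imply $\alpha_n\to0$ and $\sum_n\gamma_n=\infty$. Along a subsequence with $E_n<\alpha_n\rho^2$, they also give $x_n-Sy_n\to0$ and $(x_n-v_n)/r_n\to0$, and hence $x_n-v_n\to0$. Nothing else about the parameters was used. For example, one may take $\alpha_n=(n+1)^{-1}$, $\beta_n=(n+1)^{-1/2}$ and $r_n=\kappa(n+1)^{-1/4}$, all of which tend to zero.

## References

[1] K. Aoyama, *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*, arXiv:1709.08901.

[2] K. Aoyama, Y. Kimura and F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, J. Nonlinear Anal. Optim. **3** (2012), 67–77.

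[3] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[4] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[5] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.

[6] S. He and C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal. **2013** (2013), Article ID 942315.

[7] P. E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[8] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.

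[9] S. Takahashi, W. Takahashi and M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. **147** (2010), 27–41.

[10] Q. Tran-Dinh, *From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems*, arXiv:2203.04869.

[11] F. Wang, *A note on iterative common solution to monotone inclusion and fixed point problems*, J. Nonlinear Convex Anal. **15** (2014), 573–579.

[12] Y. Wang, F. Wang and H. K. Xu, *Error sensitivity for strongly convergent modifications of the proximal point algorithm*, J. Optim. Theory Appl. **168** (2016), 901–916.

[13] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. Lond. Math. Soc. **66** (2002), 240–256.
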